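# Two-Time Statistics Determine a Generically Observed Flow

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jaeger describes an observed dynamical system by the joint laws of two observations separated by a time lag, and proposes to refine this description by a series of higher-order statistics. This paper shows how much that series can add. Let a smooth flow on a closed manifold of any dimension be watched through a Baire-generic scalar observable. Then the two-time laws for the lags in an arbitrarily short interval $[0,\tau]$ determine the observed process among *all* stochastic processes. A lower bound complements this result. If the dimension is at least three and the flow is ergodic for a smooth invariant volume, then for a generic $C^\infty$ observable no finite set of lags determines even the two-time law at one further lag. An example shows that genericity cannot be dropped from the first result.

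**Zusammenfassung:** Für einen glatten Fluss auf einer geschlossenen Mannigfaltigkeit und eine generische skalare Observable legen die Zweizeitverteilungen zu den Zeitabständen eines beliebig kurzen Intervalls $[0,\tau]$ den beobachteten Prozess fest. Endlich viele Zeitabstände genügen für generische $C^\infty$-Observablen dagegen nicht, wenn die Dimension mindestens drei ist und der Fluss bezüglich eines glatten invarianten Volumens ergodisch ist.

## 1 Introduction

Someone who analyzes a robot usually sees a few variables of a system whose dimension is large and unknown. Jaeger [11] therefore treats the observations as a stationary process $(X_t)_{t\in\mathbb R}$. He looks for behaviors in regions where this process is well predictable, and he measures predictability by two objects. One is the density $f$ of $X_0$. The other is the conditional density $f_{x,T}$ of $X_T$ given $X_0=x$. Together they specify the *two-time law* at lag $T$, that is, the law of $(X_0,X_T)$.

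The observed process is generally not Markov, so this description appears to discard a great deal. Section 3.1 of [11] accordingly suggests a "Taylor series" of measures of predictability. Its first two terms are $f$ and $f_{x,T}$, the third would be sensitive to curvature, and so on. Jaeger expects two terms to be enough in practice and leaves the matter there. I take the $k$-th term to be the joint laws of $k$ observations, and ask whether the description is better improved by raising the order $k$ or by adding lags $T$.

For smooth flows on closed manifolds and generic scalar observables, the answer has two parts.

- **Raising the order adds no information** once all short lags are used (Theorem 3.2). Any process with the correct two-time laws at all lags up to some $\tau>0$ has all the finite-dimensional distributions of $X$. The competing process need not come from a smooth system, and it need not be stationary.
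- **Infinitely many lags are necessary** (Theorem 4.1). This holds for generic $C^\infty$ observables in dimension at least three, when the invariant measure is, for instance, a smooth ergodic volume. Finitely many two-time laws can then be kept fixed while the law at any chosen further lag is changed.

Genericity is meant in the sense of Baire category. The results concern exact laws, and I make no claim about estimation from finite data.

Section 2 reviews earlier work. Section 3 proves the first result and section 4 the lower bound. Section 5 exhibits exceptional observables for which high orders are needed, and section 6 concludes.

## 2 Reconstruction and imitation of observed processes

Two lines of research bear on the question. One reconstructs systems from statistics of high order. The other builds different processes that share their statistics of low order.

Reconstruction begins with Takens [12], who showed that $2d+1$ successive observations generically determine the state of a $d$-dimensional system. Barański, Gutman and Śpiewak [2] roughly halve this number when almost sure recovery is enough. The result closest to mine is due to Botvinick-Greenhouse, Martin and Yang [4]. For typical observables, and under the usual embedding hypotheses, the joint law of $m+1$ successive observations determines a system up to conjugacy on the support of its measure. Here $m$ must exceed twice the box dimension of the support. In all these results, the number of jointly considered observations grows with the dimension.

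Work on imitation suggests that low orders say little. Flaminio [6] constructs, for each $k$, a mixing process of zero entropy in which any $k$ variables are independent. Föllmer, Wu and Yor [8] imitate the $k$-time laws of Brownian motion. Baake and Grimm [1] give binary sequences with equal pair correlations and all possible entropies. Uniqueness from second-order data is known in special situations. Examples are finite images (Chubb and Yellott [5]) and ergodic processes with continuous spectral measure on a Kronecker set (Foiaș and Strătilă [7]).

Theorem 3.2 lowers the order needed for reconstruction to two, in every dimension, and excludes all imitations. Compared with [4], it needs continuous time and an interval of lags, and it uses Baire category in place of prevalence. Theorem 4.1 shows that the interval cannot be replaced by a finite set.

Several ideas in the proofs come from elsewhere. Section 3 uses amplitude modulation and frequency mixing, as in radio engineering. Frequency bands serve to store information about a dynamical system in Gutman and Tsukamoto [10], and arithmetically independent frequencies are central to [7]. Section 4 uses the absence of abelian relations in a general web, a theme of classical web geometry [3]. It also uses Gromov's method of solving an underdetermined linear problem through a differential left inverse of its adjoint [9, §2.3.8]. I prove the versions that I need.

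## 3 Deriving a process from its two-time laws

Throughout, $M$ is a compact $C^\infty$ Riemannian manifold without boundary, $(\varphi_t)$ is a $C^\infty$ flow on $M$, and $L$ is differentiation along the flow. The set of fixed points is $\mathrm{Fix}$, and the distance to the empty set is $\infty$. A property is *generic* if it holds on a countable intersection of open dense sets.

### 3.1 Twins and additive functionals

**Definition 3.1** Let $h:M\to\mathbb R$ be continuous. The *record* of $x\in M$ is the function $t\mapsto h(\varphi_tx)$. If $x$ is drawn from a Borel probability measure $\mu$, its record is the *observed process* $X$ of $(h,\mu)$. A *twin* of $X$ on an interval $I$ is a real process $(Y_t)_{t\in I}$ such that $(Y_s,Y_t)$ has the law of $(X_s,X_t)$ for all $s,t\in I$.

The measure $\mu$ need not be invariant, and the laws need not have densities.

**Theorem 3.2** Let $0\le r\le\infty$. A generic $h\in C^r(M)$ has the following properties.

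1. Let $\mu$ be any Borel probability measure on $M$, let $X$ be the observed process, and let $\tau>0$. If a real process $(Y_t)_{t\in\mathbb R}$ satisfies
$$\operatorname{law}(Y_s,Y_t)=\operatorname{law}(X_s,X_t)\quad\text{whenever }|s-t|\le\tau,$$
then $Y$ and $X$ have the same finite-dimensional distributions.
2. If the records of two distinct points agree on an interval of positive length, then both points are fixed.

We begin with two observations about twins. First, for each $s,t$, almost surely
$$|Y_t|\le\|h\|_\infty,\qquad |Y_t-Y_s|\le\|h\circ\varphi_{t-s}-h\|_\infty. \tag{1}$$
Extending $Y$ from the rational times gives a modification whose paths are continuous and satisfy (1). We always use this modification. Its existence needs only short lags.

Second, let $I$ be compact. Call a functional of a continuous path $y$ *additive* if it is a finite sum
$$S(y)=\sum_p\int_I y(t)^p\,m_p(dt),$$
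where the $m_p$ are finite complex measures. By Fubini's theorem, $\mathbb E|S(Y)|^2$ depends only on two-time laws. Hence every twin satisfies
$$\mathbb E|S(Y)|^2=\mathbb E|S(X)|^2. \tag{2}$$

**Definition 3.3** Let $\tau,\delta>0$ and $\mathbf t=(t_1,\dots,t_n)\in(-\tau,\tau)^n$. Put
$$\Delta(h)=\sup\big|\mathbb E\,g(Y_{t_1},\dots,Y_{t_n})-\mathbb E\,g(X_{t_1},\dots,X_{t_n})\big|.$$
The supremum is over all $\mu$, all twins $Y$ on $[-\tau,\tau]$ of the observed process $X$ of $(h,\mu)$, and all real $g$ that are 1-Lipschitz for the maximum norm.

Call $h$ *separating* if the records of $x$ and $x'$ differ somewhere on $[-\tau,\tau]$ whenever $\operatorname{dist}(x,x')\ge\delta$ and $\operatorname{dist}(x,\mathrm{Fix})\ge\delta$. Let $\mathcal U(\tau,\mathbf t,\delta)$ be the set of separating $h$ with $\Delta(h)<3\delta$.

The supremum over $g$ is the Kantorovich distance between two laws. On a compact subset of $\mathbb R^n$ it metrizes weak convergence.

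**Proposition 3.4** $\mathcal U(\tau,\mathbf t,\delta)$ is open in $C^0(M)$.

**Proof** Separation is an open condition because the relevant pairs $(x,x')$ form a compact set.

Now let $h_i\to h$ uniformly. Choose measures $\mu_i$ and twins $Y^i$ that attain $\Delta(h_i)$ up to $1/i$. By (1) and the Arzelà–Ascoli theorem, their paths lie in one compact subset of $C[-\tau,\tau]$. Thus every subsequence has a further subsequence along which $\mu_i\to\mu$ and $Y^i\to Y$ in law. The limit $Y$ is a twin for $(h,\mu)$. It follows that $\limsup\Delta(h_i)\le\Delta(h)$. □

### 3.2 A perturbation that constrains all twins

The main work is to show that these open sets are dense. We add faint, rapid oscillations to $h$, whose amplitudes at time $0$ encode the observations at times $t_1,\dots,t_n$. A power of the signal contains products of these oscillations, each at the sum of their frequencies. Filtering out one such frequency is an additive functional, so (2) applies to it. Some frequencies will fix the joint law of the amplitudes. Others will force the amplitudes of a twin to encode that twin's own values.

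**Proposition 3.5** Let $h\in C^\infty(M)$ and let $r\geq 0$ be an integer. There are $h_\lambda\in C^\infty(M)$ which converge to $h$ in $C^r$ as $\lambda\to\infty$ and lie in $\mathcal U(\tau,\mathbf t,\delta)$ for all large $\lambda$.

**Proof** Adding a constant affects neither condition in Definition 3.3, so assume $h\ge1$. All estimates below are uniform in the point $x$, the measure $\mu$ and the twin. A quantity is *negligible* if it is $O(\lambda^{-N})$ for every $N$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

*Step 1: Define the perturbation.*

Choose $0<\delta'\le\delta$ such that the $h$-record of $x$ varies by at most $\delta$ on $[-\tau,\tau]$ whenever $\operatorname{dist}(x,\mathrm{Fix})<\delta'$. Let $K=\{x:\operatorname{dist}(x,\mathrm{Fix})\ge\delta'\}$.

By the flow box theorem, $K$ is covered by finitely many open sets $U_l$ of diameter less than $\delta$, each carrying a smooth real function $s_l$ with $Ls_l=1$. Choose $\chi_l\in C_c^\infty(U_l)$ with $0\le\chi_l\le1$ and $\max_l\chi_l=1$ on $K$.

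For each pair $e=(j,l)$ with $1\le j\le n$, take real numbers $\alpha_e,\beta_e$ so that the whole family is linearly independent over $\mathbb Q$. Define smooth complex functions on $M$ by
$$a_e=(\chi_l\exp(i\lambda\alpha_es_l))\circ\varphi_{-t_j},\qquad a'_e=(\chi_l\exp(i\lambda\beta_es_l))\circ\varphi_{-t_j},$$
$$b_e=(h\,a_e^2\,a'_e)\circ\varphi_{t_j},\qquad c_e=(a_e^2\,\overline{a'_e})\circ\varphi_{t_j}.$$
The moduli
$$|b_e|=(h\circ\varphi_{t_j})\,\chi_l^3,\qquad |c_e|=\chi_l^3 \tag{3}$$
do not depend on $\lambda$. Put $\eta=\lambda^{-r-1}$ and
$$h_\lambda=h+2\operatorname{Re}\sum_e\big(\eta\,a_e+\eta\,a'_e+\eta^4b_e+\eta^4c_e\big).$$
Then $\|h_\lambda-h\|_{C^r}=O(1/\lambda)$, and $h_\lambda>0$ for large $\lambda$. From now on, records and twins refer to $h_\lambda$.

Write $h_\lambda=\sum_{\nu\in\mathcal N}u_\nu$, where
$$u_0=h,\quad u_{\alpha_e}=\eta a_e,\quad u_{\beta_e}=\eta a'_e,\quad u_{2\alpha_e+\beta_e}=\eta^4b_e,\quad u_{2\alpha_e-\beta_e}=\eta^4c_e,\quad u_{-\nu}=\overline{u_\nu}.$$
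We call $\pm\alpha_e,\pm\beta_e$ the *carrier* frequencies, and the other nonzero members of $\mathcal N$ the *message* frequencies.

Each $u_\nu$ with $\nu\neq0$ has the form $v\exp(i\lambda\nu s)$, where $Ls=1$ near the support of $v$ and each derivative of $v$ is bounded independently of $\lambda$. Applying $L-i\lambda\nu$ just replaces $v$ by $Lv$. Therefore, for every $\nu\in\mathcal N$, each derivative of
$$t\mapsto u_\nu(\varphi_tx)\exp(-i\lambda\nu t) \tag{4}$$
is bounded uniformly in $x$ and $\lambda$.

*Step 2: Decompose records and twins into bands.*

Fix a real $\theta\in C_c^\infty(-\tau,\tau)$ that equals 1 at $0,t_1,\dots,t_n$. Fix a real even $\psi\in C_c^\infty(-2,2)$ that equals 1 on $[-1,1]$. Let $F_\nu$ and $G_\sigma$ be the convolution operators on $\mathbb R$ with Fourier multipliers
$$\psi\big((\xi-\lambda\nu)/\lambda^{1/2}\big)\qquad\text{and}\qquad\psi\big((\xi-\lambda\sigma)/\lambda^{3/4}\big).$$
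Their kernels have $L^1$ norms independent of $\lambda$. The kernel of $G_\sigma$ has $L^2$ norm $O(\lambda^{3/8})$.

For a path $y$ of a record or a twin, put
$$Z=\theta y,\qquad Z_\nu=F_\nu Z,\qquad R=Z-\sum_{\nu\in\mathcal N}Z_\nu .$$
These functions on $\mathbb R$ are bounded by a constant, and $Z_{-\nu}=\overline{Z_\nu}$. For each $t$, the quantities $Z_\nu(t)$, $R(t)$ and $G_\sigma(Z^p)(t)$ are additive functionals of $y$.

By (4), the Fourier transform of $\theta(t)u_\nu(\varphi_tx)$ is $O((1+|\xi-\lambda\nu|)^{-N})$ for every $N$. Thus, for the record of $x$,
$$Z_\nu(t)=\theta(t)\,u_\nu(\varphi_tx)+\text{negligible}, \tag{5}$$
both uniformly in $t$ and in $L^2(\mathbb R)$. In particular, $\int|R|^2dt$ is negligible for records.

We transfer these facts by (2), integrating over $t$ in the case of $R$. For every twin, $\mathbb E\int|R|^2dt$ is negligible, and
$$\|Z_\nu(t)\|_2=O(\eta^4)\ \text{ for message frequencies }\nu,\qquad \|Z_0(t_j)-Y_{t_j}\|_2=O(\eta). \tag{6}$$

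*Step 3: Filter the powers of the signal.*

Fix an integer $p\ge1$ and real numbers $\sigma,t$. We claim that
$$G_\sigma(Z^p)(t)=\sum_{\substack{\nu_1,\dots,\nu_p\in\mathcal N\\ \nu_1+\dots+\nu_p=\sigma}}Z_{\nu_1}(t)\cdots Z_{\nu_p}(t)+\text{error}, \tag{7}$$
where the error is negligible for records and has negligible $L^2$ norm for twins.

By boundedness, $Z^p$ differs pointwise from $(\sum_\nu Z_\nu)^p$ by at most a constant times $|R|$. After applying $G_\sigma$, the difference is $O(\lambda^{3/8}(\int|R|^2)^{1/2})$ by the Cauchy–Schwarz inequality.

The Fourier transform of $Z_{\nu_1}\cdots Z_{\nu_p}$ is supported within $2p\lambda^{1/2}$ of $\lambda(\nu_1+\dots+\nu_p)$. For large $\lambda$, the operator $G_\sigma$ therefore preserves this product if the frequencies sum to $\sigma$, and annihilates it otherwise. This proves (7).

*Step 4: Show that the amplitudes of a twin encode its values.*

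For $e=(j,l)$, define the additive functionals
$$A_e=\frac{Z_{\alpha_e}(t_j)}{\eta},\quad A'_e=\frac{Z_{\beta_e}(t_j)}{\eta},\quad B_e=\frac{Z_{2\alpha_e+\beta_e}(0)}{\eta^4},\quad C_e=\frac{Z_{2\alpha_e-\beta_e}(0)}{\eta^4}.$$

Apply (7) at $t_j$ with $(p,\sigma)=(3,2\alpha_e-\beta_e)$ and with $(p,\sigma)=(4,2\alpha_e+\beta_e)$. By (6) and boundedness, every product containing a message frequency is $O(\eta^4)$.

In a product without message frequencies, rational independence requires two factors of frequency $\alpha_e$ and one of frequency $-\beta_e$ or $\beta_e$, respectively. Further carriers would have to occur in opposite pairs, which is impossible when $p\le4$. Hence
$$\frac{G_{2\alpha_e-\beta_e}(Z^3)(t_j)}{3\eta^3}=A_e^2\overline{A'_e}+O(\eta),\qquad
\frac{G_{2\alpha_e+\beta_e}(Z^4)(t_j)}{12\eta^3}=Z_0(t_j)A_e^2A'_e+O(\eta). \tag{8}$$
These estimates hold uniformly for records and in $L^2$ for twins.

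For a record, (5) and the definitions of $c_e$ and $b_e$ show that the two left sides in (8) differ from $C_e$ and $B_e$, respectively, by $O(\eta)$. Both differences are additive functionals. By (2), they are $O(\eta)$ in $L^2$ for every twin. Using (8) again, now for the twin, gives
$$\|C_e-A_e^2\overline{A'_e}\|_2=O(\eta),\qquad \|B_e-Z_0(t_j)A_e^2A'_e\|_2=O(\eta).$$

Taking moduli, we find that $|B_e|-|Z_0(t_j)|\,|C_e|$ is $O(\eta)$ in $L^2$. By (6), $\|C_e\|_2=O(1)$ and $Z_0(t_j)$ is within $O(\eta)$ of $Y_{t_j}$ in $L^2$. Since $Y_{t_j}>0$, we obtain
$$\mathbb E\,\big|\,|B_e|-Y_{t_j}|C_e|\,\big|=O(\eta). \tag{9}$$

*Step 5: Determine the joint moments of the amplitudes.*

Fix nonnegative integers $p_e,p'_e$ with total $p\ge1$, and put
$$\sigma=\sum_e\big(p_e(2\alpha_e+\beta_e)+p'_e(2\alpha_e-\beta_e)\big).$$
Consider the $\mathbb Q$-linear functional that sends each $\alpha_e$ to 1 and each $\beta_e$ to 0. Its value at $\sigma$ is $2p$. On $\mathcal N$ it is at most 2, with equality only at the frequencies $2\alpha_e\pm\beta_e$, and these are rationally independent. Thus, up to order, $\sigma$ has only one representation as a sum of $p$ members of $\mathcal N$.

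By (7), $\eta^{-4p}G_\sigma(Z^p)(0)$ is therefore a multinomial coefficient times $\prod_eB_e^{p_e}C_e^{p'_e}$, up to an error that is still negligible. Applying (2) to this functional, and then (5), gives for every twin
$$\mathbb E\prod_e|B_e|^{2p_e}|C_e|^{2p'_e}=\int\prod_e|b_e|^{2p_e}|c_e|^{2p'_e}\,d\mu+o(1). \tag{10}$$

*Step 6: Show that $\limsup\Delta(h_\lambda)\le2\delta$.*

Take any sequence $\lambda\to\infty$, with a measure and a twin for each term. Pass to a subsequence along which the measures converge to some $\mu$ and the tight random vectors
$$\big((|B_e|,|C_e|)_e,\ (Y_{t_j})_j\big)$$
converge in law, say to $((B_e^*,C_e^*)_e,(y_j)_j)$. Let $x$ have law $\mu$, and put $z_j=h(\varphi_{t_j}x)$. Three facts hold.

- The vector $(B_e^*,C_e^*)_e$ has the law of $(|b_e(x)|,|c_e(x)|)_e$. This follows from (10) by the method of moments, applied to the squared moduli, since the limiting moments belong to a bounded random vector.
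- By (9), $B^*_{j,l}=y_jC^*_{j,l}$ almost surely.
- Each pair $(y_i,y_j)$ has the law of $(z_i,z_j)$.

Let $H$ be the event that some $C_e^*$ is positive, and $H'$ the event that some $\chi_l(x)$ is positive. By (3), $C^*_{j,l}$ almost surely does not depend on $j$. On $H$ we thus have
$$y_j=\sum_lB^*_{j,l}\Big/\sum_lC^*_{j,l}.$$
On $H'$, the same formula computes $z_j$ from the moduli (3). So the law of $y$ restricted to $H$ equals the law of $z$ restricted to $H'$.

By subtraction, the pair laws restricted to the complementary events also agree. Outside $H'$ we have $x\notin K$, so $|z_j-z_1|\le\delta$ for all $j$. Hence $|y_j-y_1|\le\delta$ almost surely outside $H$.

On these complementary events, replace $y$ by $(y_1,\dots,y_1)$ and $z$ by $(z_1,\dots,z_1)$. This moves each vector by at most $\delta$ and makes their laws equal. The Kantorovich distance between the laws of $y$ and $z$ is therefore at most $2\delta$. As the sequence was arbitrary, the claim follows.

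*Step 7: Check separation.*

Suppose $\operatorname{dist}(x,\mathrm{Fix})\ge\delta$ and $\operatorname{dist}(x,x')\ge\delta$. For some $l$ we have $\chi_l(x)=1$, and then $\chi_l(x')=0$. By (3) and (5), $|C_{1,l}|$ is $1+o(1)$ on the record of $x$ and $o(1)$ on the record of $x'$, uniformly in the pair. The two records differ when $\lambda$ is large. □

### 3.3 From short windows to the whole process

**Proof of Theorem 3.2** Smooth functions are dense in $C^r(M)$, and every $C^\infty$ neighborhood contains a neighborhood defined by finitely many derivatives. By Propositions 3.4 and 3.5, each $\mathcal U(\tau,\mathbf t,\delta)$ therefore meets $C^r(M)$ in an open dense set. Let $h$ belong to all these sets with rational parameters.

Property 2 follows from separation, after a time shift that centers the given interval at 0.

For property 1, give $Y$ continuous paths and choose a positive rational $\tau'\le\tau/2$. For each real $c$, the process $(Y_{c+t})_{|t|\le\tau'}$ is a twin for $(h,(\varphi_c)_*\mu)$. We have $\Delta(h)=0$ for $\tau'$ and every rational $\mathbf t$. Thus $Y$ and $X$ have the same law on every window $[c-\tau',c+\tau']$.

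In particular, almost surely there is for each integer $i$ a point $x_i$ whose record agrees with $Y$ on $[(i-1)\tau',(i+1)\tau']$. Consecutive windows overlap. By property 2, either $x_i=x_{i+1}$, or both points are fixed and have the same value of $h$. In both cases their entire records agree. So the path of $Y$ is almost surely a record.

The records form a compact subset of $C(\mathbb R)$ under locally uniform convergence. On this set, restriction to $[-\tau',\tau']$ is continuous and injective, so it has a continuous inverse. Equality of the laws on that window gives equality on $\mathbb R$. □

**Remark** If the flow has no fixed points, property 2 says that the record map embeds it into the shift on $C(\mathbb R)$. For invariant $\mu$, the short-lag two-time laws then determine $(M,\varphi,\mu)$ up to isomorphism, and hence its entropy. The theorem also applies after removing independent additive Gaussian noise of known law, since one can divide the two-time characteristic functions by those of the noise.

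## 4 Constructing an imitation for finitely many lags

We now show that the interval of lags cannot be replaced by a finite set, even one chosen with knowledge of the observable.

**Theorem 4.1** Let $d=\dim M\ge3$. Let $\mu$ be an invariant probability measure with a continuous positive density on an open set $O$ that meets infinitely many nonperiodic orbits. A generic $h\in C^\infty(M)$ has the following property. For every $m\ge1$ and all distinct $T_0,\dots,T_m>0$, there is a stationary process $Y$ with continuous paths such that
$$\operatorname{law}(Y_0,Y_{T_j})=\operatorname{law}(X_0,X_{T_j})$$
holds for $j=1,\dots,m$ and fails for $j=0$.

Fixed points count as periodic here. A smooth ergodic volume satisfies the hypothesis, because almost every orbit is dense and each orbit has measure zero.

The plan is to resample the observation inside a small region of $M$. This is invisible at lag $T$ if, under the resampled mass, $h$ is independent of $h\circ\varphi_T$ and also independent of $h\circ\varphi_{-T}$. The task is to arrange arbitrarily many such independences in a fixed dimension.

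### 4.1 Rigid families of functions

**Definition 4.2** Let $p\ge2$ and $q=p^{p+1}$. A family $(h;V_1,\dots,V_p)$ of smooth functions is *rigid at* $x$ if $dh(x)\ne0$ and, after restriction to the level hypersurface of $h$ through $x$,

1. the differentials of the $V_i$ at $x$ are pairwise linearly independent, and
2. the $pq$ functions $(V_i-V_i(x))^s$, $1\le s\le q$, have linearly independent $q$-jets at $x$.

Rigidity at $x$ implies rigidity at all nearby points.

**Proposition 4.3** Under the hypotheses of Theorem 4.1, a generic $h\in C^\infty(M)$ has the following property. For all $m$ and all distinct positive $T_0,\dots,T_m$, the family consisting of $h$ and the $p=2m+2$ functions $h\circ\varphi_{\pm T_j}$ is rigid at some nonperiodic point of $O$.

**Proof**

*Step 1: Exhibit one rigid family.*

At the origin of $\mathbb R^d$, take
$$h=z_d,\qquad V_i=z_2+i\,z_1+z_1^{p^i}\quad(i=1,\dots,p).$$
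Condition 1 is clear. For condition 2, suppose that $\sum_{i}\sum_{s=1}^qc_{is}V_i^s$ has zero $q$-jet.

Let $p-1\le s\le q$ and $0\le a<p$. The coefficient of $z_1^az_2^{s-a}$ is $\binom sa\sum_ic_{is}i^a$. By the Vandermonde determinant, $c_{is}=0$ for all $s\ge p-1$.

The remaining polynomial has degree less than $q$, so it vanishes identically. The degrees in $z_1$ of the polynomials $V_i^s$ that remain are the distinct numbers $sp^i$ with $1\le s<p-1$. Hence all $c_{is}$ vanish.

*Step 2: Pass to generic observables.*

In local coordinates with $\partial h/\partial z_d\ne0$, the jets of the restrictions to the level hypersurface are rational functions of the jets of $h,V_1,\dots,V_p$. Rigidity follows from the nonvanishing of finitely many minors, which by step 1 can be chosen not identically zero. So the jets of nonrigid families lie in a proper real algebraic set $W$.

Choose $m+2$ points of $O$ on distinct nonperiodic orbits, with a chart at each. For $\mathbf T=(T_0,\dots,T_m)$, let $J(h,\mathbf T)$ list the $q$-jets of $h$ and of all $h\circ\varphi_{\pm T_j}$ at these points. The chosen points and their images under the $\varphi_{\pm T_j}$ are all distinct. Hence the linear map $h\mapsto J(h,\mathbf T)$ is onto.

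Let $\mathcal T$ be a compact set of admissible tuples. By compactness, there is a finite-dimensional space $E\subset C^\infty(M)$ on which this map is onto for all $\mathbf T$ in a neighborhood of $\mathcal T$. For every $h$, the map $(g,\mathbf T)\mapsto J(h+g,\mathbf T)$, with $g\in E$, is then a submersion.

The set $W^{m+2}$ is a finite union of submanifolds of codimension at least $m+2$, whereas $\mathbf T$ has $m+1$ coordinates. Its preimage therefore projects to a null set in $E$. Thus the set of $h$ with $J(h,\mathbf T)\notin W^{m+2}$ for all $\mathbf T\in\mathcal T$ is dense. It is open because $\mathcal T$ is compact and $W$ is closed. Intersect these sets over all $m$ and over countably many $\mathcal T$ that exhaust the admissible tuples. □

### 4.2 Arranging independence

**Proposition 4.4** Let $(h;V_1,\dots,V_p)$ be rigid at $x$. Every neighborhood of $x$ contains the support of a probability measure $\rho$ with a continuous density such that, under $\rho$,

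1. $h$ is independent of $V_i$ for each $i\ge2$,
2. $h$ is not independent of $V_1$, and
3. the support of the law $\kappa$ of $h$ is a compact interval.

**Proof** Subtract a constant so that $h(x)=0$. Work in a neighborhood where the family is everywhere rigid, with coordinates $(z,y)\in\mathbb R^{d-1}\times\mathbb R$ centered at $x$ and satisfying $y=h$. We construct a probability density on each level $y$ near 0.

*Step 1: Fix the extreme values.*

Take a small closed ball $\mathcal B$ about $z=0$. Let $E_i$ be the set where $V_i(\cdot,0)$ attains its maximum or minimum over $\mathcal B$. As the radius shrinks, the rescaled set $E_i$ approaches the two directions $\pm\nabla_zV_i(0,0)$. For a small enough ball, the $E_i$ are therefore pairwise disjoint.

Choose a smooth, compactly supported vector field in $z$, depending smoothly on $y$, which near $E_i$ equals
$$-(\partial_yV_i)\,\nabla_zV_i/|\nabla_zV_i|^2 .$$
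Use its flow, with $y$ as time, to change the $z$ coordinates on each level. In the new coordinates, $V_i(z,y)=V_i(z,0)$ for $z$ in a fixed neighborhood of $E_i$ and all small $y$.

Let $n_0$ be a smooth probability density that is positive exactly on the interior of $\mathcal B$. Since $\nabla_zV_i\ne0$, the law of $V_i(\cdot,y)$ under $n_0$ has a density $k_i(v,y)$ that is smooth in both variables.

Outside the chosen neighborhood of $E_i$, and for small $y$, the values of $V_i(\cdot,y)$ on $\mathcal B$ lie in a fixed nondegenerate compact interval $I_i$ in the interior of $V_i(\mathcal B,0)$. So $k_i(\cdot,y)-k_i(\cdot,0)$ is supported in $I_i$. It has integral zero, so
$$\epsilon_i(v,y)=\int_{-\infty}^v\big(k_i(u,y)-k_i(u,0)\big)\,du$$
is also supported in $I_i$. For $i=1$ only, add to $\epsilon_1$ the term $y\zeta(v)$, where $\zeta\ne0$ is smooth and supported in $I_1$. All $\epsilon_i$ are smooth and vanish at $y=0$.

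*Step 2: Construct operators that isolate one marginal.*

For smooth $g_1,\dots,g_p$, consider the $z$-derivatives of orders $1,\dots,q$ of $\sum_ig_i(V_i)$. They are linear in the numbers $g_i^{(s)}(V_i)$, $1\le s\le q$. Rigidity says that the matrix $A(z,y)$ of this linear map is injective, so it has the smooth left inverse $(A^{\mathsf T}A)^{-1}A^{\mathsf T}$.

We obtain linear differential operators $D_i$ in $z$, with coefficients smooth in $(z,y)$, such that for all smooth $g$,
$$D_i\big(g(V_j)\big)=\begin{cases}g'(V_i)&i=j,\\0&i\ne j.\end{cases} \tag{11}$$

*Step 3: Correct the marginals.*

Take a smooth $\chi\ge0$ with compact support in the interior of $\mathcal B$. Let $\bar\chi_i(v,y)$ be the density of the image of $\chi\,dz$ under $V_i(\cdot,y)$. Choose $\chi$ equal to 1 on a concentric ball so large that, for all $i$ and small $y$, $\bar\chi_i(\cdot,y)$ is positive on a neighborhood of $I_i$. Put
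$$w_i(z,y)=\chi(z)\,\frac{\epsilon_i}{\bar\chi_i}\big(V_i(z,y),y\big),\qquad n_y=n_0+\sum_iD_i^*w_i .$$
Here the quotient is taken to be zero outside $I_i$, and $D_i^*$ is the formal adjoint in $z$.

The correction is supported in $\operatorname{supp}\chi$ and tends uniformly to zero as $y\to0$. Hence $n_y\ge0$ for small $y$. By (11),
$$\int g(V_i)\,n_y\,dz=\int g(v)\,k_i(v,y)\,dv+\int g'(v)\,\epsilon_i(v,y)\,dv .$$
Taking $g=1$ shows that $n_y$ has mass one. Integration by parts shows that, under $n_y$, the density of $V_i$ is $k_i(\cdot,0)$ for $i\ge2$, and $k_1(\cdot,0)-y\zeta'$ for $i=1$.

Finally, let $\kappa$ be a probability measure whose density is continuous and positive exactly on a sufficiently short open interval about 0. Then $\rho=n_y(z)\,dz\,\kappa(dy)$ has the three properties. □

### 4.3 Resampling the observation

**Proof of Theorem 4.1** Take $h$ as in Proposition 4.3. List the functions $h\circ\varphi_{\pm T_j}$ so that $V_1=h\circ\varphi_{T_0}$, and choose a nonperiodic point of $O$ at which the family is rigid. Apply Proposition 4.4 in a neighborhood $U\subset O$ with $U\cap\varphi_{T_j}U=\emptyset$ for all $j$.

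For small $\varepsilon>0$, the continuous function $w=\varepsilon\,d\rho/d\mu$ is at most 1. Define probability measures on $\mathbb R$ by
$$\Gamma_x=(1-w(x))\,\delta_{h(x)}+w(x)\,\kappa ,$$
and let $Q(x,u)$, $0<u<1$, be the quantile function of $\Gamma_x$.

If $w(x)>0$, then $h(x)\in\operatorname{supp}\kappa$. So each $\Gamma_x$ has connected support, and $Q(x,\cdot)$ is continuous. The map $x\mapsto\Gamma_x$ is weakly continuous, and weak convergence implies convergence of quantiles at continuity points of the limiting quantile function. Hence $Q(\cdot,u)$ is continuous for every $u$.

Draw $x$ from $\mu$ and, independently, $u$ uniformly from $(0,1)$. The process
$$Y_t=Q(\varphi_tx,u)$$
is stationary and has continuous paths.

Let $T\in\{T_0,\dots,T_m\}$ and write $V_\pm=h\circ\varphi_{\pm T}$. At most one of $x$ and $\varphi_Tx$ lies in $U$, so at least one of $\Gamma_x$ and $\Gamma_{\varphi_Tx}$ is a point mass. Given $x$, the law of $(Y_0,Y_T)$ is therefore $\Gamma_x\otimes\Gamma_{\varphi_Tx}$. Integrating over $x$ and using the invariance of $\mu$ gives
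$$\operatorname{law}(Y_0,Y_T)-\operatorname{law}(X_0,X_T)
=\varepsilon\big[\kappa\otimes(V_+)_*\rho-(h,V_+)_*\rho\big]+\varepsilon\big[(V_-)_*\rho\otimes\kappa-(V_-,h)_*\rho\big].$$
By Proposition 4.4, the second bracket always vanishes. The first vanishes for $T_1,\dots,T_m$ and does not vanish for $T_0$. □

## 5 Exceptional observables and higher orders

Theorem 3.2 does not extend to all observables, even if two-time laws are replaced by $k$-time laws for a fixed $k$. The example below suspends two standard constructions of $k$-wise independent sequences, and I claim no novelty for it.

**Proposition 5.1** For every even $k\geq2$ there are two smooth volume-preserving flows on closed $(k+1)$-manifolds, with smooth observables, whose observed processes have the same $k$-time laws. Sampled at integer times, one process has zero entropy and the other has positive entropy.

**Proof** Consider sequences $(\vartheta_n)_{n\in\mathbb Z}$ in $\mathbb R/\mathbb Z$ that obey the linear recurrence with characteristic polynomial
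$$(z-1)^k\qquad\text{or}\qquad\prod_{a=3}^{k/2+2}(z^2-az+1).$$
In either case the shift acts on $(\vartheta_0,\dots,\vartheta_{k-1})$ as an automorphism of the $k$-torus, which we equip with Haar measure.

A nonzero real solution of either recurrence has fewer than $k$ zeros. Indeed, it is a polynomial of degree less than $k$, or a combination of $k$ exponentials with distinct positive bases. So any $k$ distinct terms of the sequence are obtained from the initial terms by a nonsingular integer matrix. They are therefore independent and uniform.

Suspend each automorphism with roof 1. At height $s$, observe $b(s)\cos2\pi\vartheta_0$, where $0\ne b\in C_c^\infty(0,1)$. Given the initial height, any $k$ observations involve at most $k$ terms of the sequence. Hence the $k$-time laws agree.

The first automorphism is unipotent and has zero entropy. The second has entropy at least $\log\frac{3+\sqrt5}2>\log2$. Since $\vartheta_n$ can be recovered from $\cos2\pi\vartheta_n$ and one bit, the second cosine sequence has positive entropy. The sampled process is the mixture over $s$ of the sequences $b(s)\cos2\pi\vartheta_n$, which gives the claim. □

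## 6 Conclusion

For a smooth flow on a closed manifold and a generic scalar observable, Jaeger's series of measures of predictability is complete at its second term, provided that all short lags are retained. This holds however large the dimension of the hidden system is. For smooth ergodic volumes in dimension at least three and generic $C^\infty$ observables, the second term cannot be reduced to finitely many lags. In that setting the description in [11] gains information from every lag added to a finite set, and none from higher orders once an interval $[0,\tau]$ is known.

The proof of Theorem 3.2 stores information in very faint, very fast oscillations. It gives no useful stability estimate, and it does not apply to discrete time. I do not know whether the theorem holds for prevalent observables, or whether Theorem 4.1 holds on surfaces.
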